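# Finite Frames, Undecidability, and Adequate Reasons

Claude

*Autonomous unpublished manuscript*

**Abstract.** How far can the completeness theorem for the logic of reason-based belief be strengthened? Égré, Marty and Renne proved their theories $\mathsf{RBB}$, $\mathsf{RBB}_\sigma$ and $\mathsf{RBB}_\sigma^+$ complete for models whose closure conditions concern only definable propositions. We replace these models by finite frames, whose conditions concern all propositions, in two cases. The first is that of $\mathsf{RBB}$ and $\mathsf{RBB}_\sigma$, for formulas in which adequacy enters beliefs only as the bare acceptance of a reason. The second is that of all three theories, for all formulas, once the axiom $B\top$ is added. Decidability follows in both cases. We then show that some such restriction is necessary. Even with a single reason, each of the three original theories is undecidable, lacks the finite model property, and is incomplete for every class of frames. The formulas valid on its frames have no effective axiomatization at all.

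## 1 Introduction

Is there a method for deciding what follows from an agent's reasons and beliefs? Égré, Marty and Renne [4] introduced the theory $\mathsf{RBB}$ to analyze knowledge as belief justified by an *adequate* reason. It combines a Kripke modality for each reason with a very weak belief operator. Their main result for the propositional language is that $\mathsf{RBB}$, like its two extensions by a "master reason," is sound and complete for a class of neighborhood models.

That result leaves two matters unsettled. The countermodels it supplies are infinite, so it gives no decision procedure. Moreover, whether a structure counts as a model depends on the valuation, since the closure conditions on belief are imposed only on propositions that formulas express. One would like completeness for *frames*, where the conditions hold of all sets of worlds, and preferably for finite frames.

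Our first goal is to prove this stronger form of completeness. We do so for $\mathsf{RBB}$ and $\mathsf{RBB}_\sigma$ on a class of formulas that includes the quantifier-free descriptions of Gettier cases in [4] (Theorem 3.2). We also do so for the whole language of all three theories, with the added axiom that the agent believes a tautology (Theorem 3.3).

Our second goal is to show that the two restrictions cannot both be lifted (Theorem 4.1). Completeness makes validity in models recursively enumerable, and we prove that this bound is exact: validity is $\Sigma^0_1$-complete. Validity on frames is not recursively enumerable.

We know of no earlier result on decidability or frame completeness for these theories. The closest general results concern non-iterative logics, whose axioms have no nested modalities. Lewis [6] proved the finitely axiomatized ones complete for finite neighborhood frames, and Surendonk [9] proved non-iterative logics canonical. Van De Putte and McNamara [10] treat the axiom $\mathsf K$ in the absence of monotonicity. These results do not cover $\mathsf{RBB}$, whose axioms place support inside belief. That neighborhood incompleteness can occur at all is due to Gerson [5].

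Several of our methods have precedents. The finite frames are built by filtration [2], with worlds doubled as in [4]. Simulating a deterministic machine by reversible moves goes back to Post [8], and Wrochna [12] applies that idea to the reconfiguration of sets. Detecting unclosed grid cells by a choice of colors comes from description logic; see Baader, Bienvenu, Lutz and Wolter [1].

We recall the theories in §2, state the completeness theorems in §3, and establish their limits in §4. The constructions are given in the appendix.

## 2 Reasons, Models, and Frames

### 2.1 Reason-Based Belief

Let $P$ be a countably infinite set of letters. Let $R$ be a nonempty, finite or countably infinite set of reasons, disjoint from $P$. The formulas are
$$\varphi ::= p\mid r\mid\neg\varphi\mid\varphi\lor\varphi\mid\Box_r\varphi\mid B\varphi\qquad(p\in P,\ r\in R).$$
The *adequacy atom* $r$ says that $r$ is adequate. The formula $\Box_r\varphi$, written $r\,{:}\,\varphi$ in [4], says that $r$ supports $\varphi$, and $B\varphi$ says that the agent believes $\varphi$. When $Br$ holds, the agent *accepts* $r$. We write $\Diamond_r$ for $\neg\Box_r\neg$.

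The theory $\mathsf{RBB}$ has classical logic, the normal modal logic $\mathsf K$ for each $\Box_r$, the rule (E) from $\varphi\leftrightarrow\psi$ to $B\varphi\leftrightarrow B\psi$, and the following schemes.

| Name | Scheme |
|---|---|
| (A) | $\Box_r\varphi\to(r\to\varphi)$ |
| (BRK) | $B\Box_r(\varphi\to\psi)\to(B\Box_r\varphi\to B\Box_r\psi)$ |
| (BA) | $B\Box_r\varphi\to(Br\to B\varphi)$ |
| (AS) | $B\Box_r\varphi\to(r\to\Box_r\varphi)$ |
| (D) | $B\varphi\to\neg B\neg\varphi$ |

For a distinguished $\sigma\in R$, the theory $\mathsf{RBB}_\sigma$ adds (MA) $\sigma\to(Br\to r)$, (MB) $B\sigma$, and (MR) $B\Box_r\varphi\to(Br\to B\Box_\sigma\varphi)$. The theory $\mathsf{RBB}^+_\sigma$ further adds (MT) $B\varphi\to B\Box_\sigma\varphi$. We call these the three *basic theories*.

These are the axioms of the revised version of [4]; its first preprint used a different system. We make no use of the quantified theory of [4], which needs repair when there are two distinct reasons. From its axiom $r\neq s$, generalization and instantiation yield $s\neq s$.

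### 2.2 Models and Frames

A *structure* consists of a nonempty set $W$, a binary relation on $W$ for each reason, and a function $N:W\to\wp(\wp(W))$. Let $r(w)$ be the set of $r$-successors of $w$, and put
$$r^\circ=\{w:w\in r(w)\},\qquad \Box_rX=\{w:r(w)\subseteq X\},\qquad \Diamond_rX=\{w:r(w)\cap X\ne\emptyset\}.$$
A valuation of the letters determines truth sets by the Boolean clauses together with
$$[\![r]\!]=r^\circ,\qquad[\![\Box_r\varphi]\!]=\Box_r[\![\varphi]\!],\qquad[\![B\varphi]\!]=\{w:[\![\varphi]\!]\in N(w)\}.$$
The axioms correspond to the following conditions, for all $w$ and $r$.

- **(brk)** If $\Box_r((W\setminus X)\cup Y)\in N(w)$ and $\Box_rX\in N(w)$, then $\Box_rY\in N(w)$.
- **(ba)** If $\Box_rX\in N(w)$ and $r^\circ\in N(w)$, then $X\in N(w)$.
- **(as)** If $\Box_rX\in N(w)$ and $w\in r^\circ$, then $w\in\Box_rX$.
- **(d)** No set belongs to $N(w)$ together with its complement.
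- **(ma)** If $w\in\sigma^\circ$ and $r^\circ\in N(w)$, then $w\in r^\circ$.
- **(mb)** $\sigma^\circ\in N(w)$.
- **(mr)** If $\Box_rX\in N(w)$ and $r^\circ\in N(w)$, then $\Box_\sigma X\in N(w)$.
- **(mt)** If $X\in N(w)$, then $\Box_\sigma X\in N(w)$.

Let $L$ be a basic theory. An *$L$-model* is a structure with a valuation that meets the conditions for the axioms of $L$, with $X,Y$ ranging over truth sets. An *$L$-frame* is a structure that meets them with $X,Y$ ranging over all subsets of $W$. Since letters can denote any sets, the $L$-frames are exactly the structures that validate $L$ under every valuation.

**Theorem 2.1** ([4, Theorems A.1 and A.2]). A formula is provable in a basic theory $L$ if and only if it is valid in all $L$-models.

### 2.3 Ruling Out

It helps to describe the agent by what she rejects. Write $O_r\varphi$ for $B\Box_r\neg\varphi$, read "the agent rules out $\varphi$ by $r$," and put
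$$J(w)=\{X:W\setminus X\in N(w)\},\qquad I_r(w)=\{X:\Diamond_rX\in J(w)\}.$$
Then $O_r\varphi$ holds at $w$ exactly when $[\![\varphi]\!]\in I_r(w)$.

Condition (ba) says that $I_r(w)\subseteq J(w)$ whenever $r^\circ\in N(w)$. So for an accepted reason we have:

- **(s)** If $\Diamond_rX\in I_r(w)$, then $X\in I_r(w)$.

Condition (brk) is equivalent to:

- **(u)** If $X,Y\in I_r(w)$ are disjoint and $X\subseteq X'\subseteq X\cup Y$, then $X'\in I_r(w)$.

Indeed, (brk) says that if $X\setminus Y$ and $W\setminus X$ are in $I_r(w)$, then so is $W\setminus Y$. This is an instance of (u). Conversely, (u) follows by applying (brk) to $W\setminus Y$ and $W\setminus X'$. In a model, these statements apply to truth sets.

## 3 Completeness for Finite Frames

### 3.1 Plain Formulas

**Definition 3.1.** A formula is *plain* if every occurrence of an adequacy atom $r$ within the scope of $B$ is the whole argument of a subformula $Br$. Subscripts of boxes do not count as occurrences of atoms.

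Plain formulas may nest belief and support to any depth. External justified true belief, $B\Box_rp\land Br\land r$, is plain. So are its internal counterpart and the quantifier-free descriptions in [4] of Gettier's second case and of the fake barns. The formula $B\Box_sr$, a belief that one reason supports the adequacy of another, is not plain.

**Theorem 3.2** (Plain Completeness). Let $L$ be $\mathsf{RBB}$ or $\mathsf{RBB}_\sigma$. A plain formula is provable in $L$ if and only if it is valid on all finite $L$-frames. Provability of plain formulas in $L$ is decidable.

The proof is in §A.3.

### 3.2 Belief in a Tautology

Let $L+B\top$ be $L$ with the additional axiom $B\top$. Its frames are the $L$-frames in which $W\in N(w)$ for every $w$.

**Theorem 3.3** (Completeness with $B\top$). For each basic theory $L$, a formula is provable in $L+B\top$ if and only if it is valid on all finite frames of $L+B\top$. An unprovable formula of length $n$ fails on such a frame with $2^{2^{O(n)}}$ worlds. Hence $L+B\top$ is decidable.

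The proof is in §A.2. The axiom has a philosophical cost. By (E), it makes the agent believe of every reason that it supports every theorem, which the authors of [4] wish to avoid. The next section shows what avoiding it costs in turn.

## 4 Undecidability and Incompleteness

### 4.1 The Limits of Completeness

**Theorem 4.1.** Let $L$ be a basic theory.

1. The set of theorems of $L$ is $\Sigma^0_1$-complete. Some unprovable formula is valid in all finite $L$-models.
2. The set of formulas valid on all $L$-frames is both $\Sigma^0_1$-hard and $\Pi^0_1$-hard. Hence it has no recursively enumerable axiomatization, and $L$ is not sound and complete for any class of frames.
3. If $L$ is $\mathsf{RBB}$ or $\mathsf{RBB}_\sigma$, the set of formulas valid on all finite $L$-frames is $\Pi^0_1$-complete.

The lower bounds hold already for formulas with one reason and no nesting of $B$.

Together with Theorem 3.3, this shows that no basic theory proves $B\top$. In particular, belief in $\mathsf{RBB}^+_\sigma$ obeys the normal logic $\mathsf{KD}$, as asserted in [4], only after $B\top$ is added.

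### 4.2 Chains of Disjoint Sets

Condition (u) passes information between two sets only when they are disjoint. A derivation may therefore have to find a long chain of sets, each disjoint from the next. We isolate this task in the basic modal language.

**Definition 4.2.** A *chain problem* consists of:

- a finite simple graph with distinct vertices $\mathsf s$ and $\mathsf g$;
- an integer $k\ge1$;
- basic modal formulas $\beta_{i,0},\dots,\beta_{i,k}$ for each vertex $i$, all equal to $\bot$ when $i$ is $\mathsf s$ or $\mathsf g$.

In a reflexive Kripke model, a set $C$ is *$i$-admissible* if $C\subseteq[\![\beta_{i,k}]\!]$ and every point $x_0$ satisfying $\beta_{i,0}$ begins a path $x_0\to\dots\to x_k$ with $x_k\in C$ and $x_j\models\beta_{i,j}$ for all $j$.

A *solution* is a walk $\mathsf s=i_0,\dots,i_n=\mathsf g$ in the graph, together with $i_t$-admissible sets $C_t$ such that consecutive sets are disjoint. It is *definable* if each $C_t$ is the truth set of a basic modal formula.

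Any solution can be shortened so that $\mathsf s$ and $\mathsf g$ occur only at its ends.

**Lemma 4.3** (Reduction). From a chain problem one can compute a formula $\theta$, with one reason and no nesting of $B$, such that:

1. if every reflexive model has a definable solution, then $\mathsf{RBB}\vdash\theta$;
2. if every reflexive model has a solution, then $\theta$ is valid on all $\mathsf{RBB}$-frames;
3. if some reflexive model $K$ has no solution, then $\theta$ fails on an $\mathsf{RBB}^+_\sigma$-frame, and, if $K$ is finite, also on a finite $\mathsf{RBB}_\sigma$-frame.

In item 3, any member of $R$ may serve as $\sigma$.

**Lemma 4.4** (Machines). From a two-counter machine one can compute a chain problem with the following properties. If the machine halts from empty counters, every reflexive model has a definable solution. Otherwise some reflexive model has no solution.

A *tiling instance* is a finite set of tiles with horizontal and vertical compatibility relations, an initial tile, and a final tile. It is *solvable* if some finite rectangle has a compatible tiling with the initial tile at the bottom left and the final tile at the top right.

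**Lemma 4.5** (Tilings). From a tiling instance one can compute a chain problem with the following properties. If the instance is unsolvable, every reflexive model has a solution. Otherwise some finite reflexive model has no solution.

These lemmas are proved in §§A.4–A.6.

*Proof of Theorem 4.1.* We use two standard facts. Halting of two-counter machines from empty counters is $\Sigma^0_1$-complete [7]. So is solvability of tiling instances, by the usual encoding of halting computations [11, 1].

By Lemmas 4.3 and 4.4, a halting machine yields a theorem of $\mathsf{RBB}$, and any other machine yields a formula that fails on an $L$-frame. So provability in $L$ and validity on $L$-frames are both $\Sigma^0_1$-hard. Provability is clearly $\Sigma^0_1$.

The formulas with a finite countermodel are recursively enumerable. To see this, give all irrelevant reasons the relation of one relevant reason, counting $\sigma$ as relevant, and make irrelevant letters false. No new truth sets arise, so a countermodel remains one. The result is a finite object, whose truth sets can be computed and whose conditions can be checked. If every unprovable formula had a finite countermodel, $L$ would therefore be decidable. This proves item 1. The same reasoning applies to finite frames and gives the upper bound in item 3.

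By Lemmas 4.3 and 4.5, an unsolvable tiling instance yields a formula valid on all $L$-frames. A solvable one yields a formula that fails on an $L$-frame, and on a finite one if $L$ is $\mathsf{RBB}$ or $\mathsf{RBB}_\sigma$. This gives both $\Pi^0_1$ lower bounds.

Finally, a class of structures for which $L$ is sound consists of $L$-frames. If $L$ were complete for that class, its theorems would be exactly the formulas valid on all $L$-frames. This is impossible, since the latter are not recursively enumerable. ∎

## 5 Conclusion

Can reasoning about adequate reasons be decided? For $\mathsf{RBB}$ and $\mathsf{RBB}_\sigma$, undecidability needs two things together: the agent must be allowed not to believe a tautology, and her beliefs must mention adequacy in ways other than bare acceptance. If either is excluded, finite frames suffice. If both are present, the restriction to definable propositions in [4] is essential, and no effective list of further axioms yields exactly the frame validities.

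We have not determined the exact degree of unsolvability of frame validity. Nor have we extended Theorem 3.2 or item 3 of Theorem 4.1 to $\mathsf{RBB}^+_\sigma$.

## Appendix A. Technical Results

### A.1 A Finite Base

Soundness in Theorems 3.2 and 3.3 follows from the frame conditions. Decidability follows from completeness, since both proofs and finite counterframes can be enumerated. So fix one of the theories in these theorems and an unprovable formula $\theta$.

Let $R_0$ be a finite nonempty set containing the reasons of $\theta$, and $\sigma$ where applicable. We define relations only for $R_0$; every other reason receives the relation of one fixed member of $R_0$. Let $\Phi$ consist of the subformulas of $\theta$ and the formulas $r$ and $Br$ for $r\in R_0$.

Let $\Omega$ be the set of maximal consistent sets, with the usual canonical relations $S_r$ for the normal operators $\Box_r$. Identify each formula with the set of members of $\Omega$ containing it. The operation $\Box_r$ on subsets of $\Omega$ then agrees with the connective. By (A), $S_r$ is reflexive at every point of the set $r$.

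Let $\mathfrak B$ be the Boolean algebra of subsets of $\Omega$ generated by $\Phi$; in one case below we add finitely many generators. Let $\mathfrak B^+$ be generated by $\mathfrak B$ and the sets $\Box_rb$ with $b\in\mathfrak B$ and $r\in R_0$.

For each atom $a$ of $\mathfrak B^+$, choose a member of $a$ and create two worlds labeled by it. Let $W_0$ be the set of these worlds. It has size $2^{2^{O(|\Phi|)}}$. Write $\Gamma_w$ for the label of $w$, and write $w\Vdash c$ for $\Gamma_w\in c$. For $c\in\mathfrak B^+$ put $\widehat c=\{w\in W_0:w\Vdash c\}$. A letter in $\Phi$ is true at $w$ when it belongs to $\Gamma_w$.

With $b_v$ the atom of $\mathfrak B$ containing $\Gamma_v$, define
$$v\in r(w)\quad\text{iff}\quad w\Vdash\Diamond_rb_v\ \text{ and }\ (v\ne w\text{ or }w\Vdash r).$$

For $X\subseteq W_0$, let $X^\uparrow$ be the least $c\in\mathfrak B^+$ with $X\subseteq\widehat c$, and $X^\downarrow$ the greatest with $\widehat c\subseteq X$. Define $\overline X$ and $\underline X$ in the same way using $\mathfrak B$.

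**Lemma A.1.** For $r\in R_0$, $b\in\mathfrak B$ and $X\subseteq W_0$:

1. $r^\circ=\widehat r$ and $\Diamond_r\widehat b=\widehat{\Diamond_rb}$;
2. $(\Diamond_rX)^\uparrow=\Diamond_r\overline X$ and $(\Box_rX)^\downarrow=\Box_r\underline X$;
3. some $o\in W_0$ has no successor for any reason.

*Proof.* Item 1 holds because $w\Vdash r$ implies $w\Vdash\Diamond_rb_w$, and because each atom has at least two worlds.

For item 2, the two worlds over an atom $a$ of $\mathfrak B^+$ together see exactly those $v$ with $a\subseteq\Diamond_rb_v$. This gives the first identity, and the second is its dual.

For item 3, take a reflexive world $x$ and a world without successors, use this relation for all reasons, and let $N(w)=\{X:x\in X\}$ at both worlds. This is a frame for all the theories, so $\bigwedge_{r\in R_0}\Box_r\bot$ is consistent. ∎

### A.2 Completeness with $B\top$

We prove Theorem 3.3 by defining $N$ on $W_0$ so that the frame conditions hold and
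$$\widehat\psi\in N(w)\quad\text{iff}\quad w\Vdash B\psi\qquad\text{for all }B\psi\in\Phi.\tag{1}$$
By induction and Lemma A.1, each $\varphi\in\Phi$ then has truth set $\widehat\varphi$, so $\theta$ fails. Conditions (ma) and (mb), where required, follow from (1) and the axioms.

By $B\top$ and (E), $B\Box_r\varphi$ is provable whenever $\varphi$ is. With (BRK), this makes $B\Box_r$ a normal modality.

**The theories $\mathsf{RBB}+B\top$ and $\mathsf{RBB}_\sigma+B\top$.** Every member of $\mathfrak B^+$ is a formula, unique up to provable equivalence. Put
$$N^0(w)=\{X:w\Vdash B(X^\downarrow)\},\qquad N(w)=\{X\in N^0(w):o\in X\text{ or }W_0\setminus X\notin N^0(w)\}.$$
By (D), we have $\widehat c\in N(w)$ iff $w\Vdash Bc$, for all $c\in\mathfrak B^+$. This gives (1) and $W_0\in N(w)$. Since $o\in\Box_rX$, Lemma A.1 also gives
$$\Box_rX\in N(w)\quad\text{iff}\quad w\Vdash B\Box_r\underline X.\tag{2}$$
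We check the remaining conditions.

- *(d).* Two complementary sets cannot both contain $o$.
- *(brk).* The map $X\mapsto\underline X$ preserves intersections and inclusions. By normality, the sets $X$ satisfying (2) form a filter.
- *(ba).* Suppose $w\Vdash Br\land B\Box_r\underline X$. By normality and (BA), $w\Vdash Bc$ for every formula $c\supseteq\underline X$. Taking $c=X^\downarrow$ gives $X\in N^0(w)$. Taking $c=\neg(W_0\setminus X)^\downarrow$ and using (D) gives $W_0\setminus X\notin N^0(w)$.
- *(as) and (mr).* Apply (AS) and (MR), respectively, to (2).

**The theory $\mathsf{RBB}^+_\sigma+B\top$.** Here $B\varphi\leftrightarrow B\Box_\sigma\varphi$ is provable, so $B$ is normal. Let $S_B$ be its canonical relation. By (D), $S_B(\Gamma)$ is nonempty, and by (MT) it is closed under $S_\sigma$-successors. We also have:

> If $r\in\Gamma$ and $\Delta\in S_r(\Gamma)$, then $\Delta$ is an $S_r$-successor of a member of $S_B(\Gamma)$.

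Otherwise $\{\varphi:B\varphi\in\Gamma\}\cup\{\Diamond_r\chi:\chi\in\Delta\}$ is inconsistent. Then $B\Box_r\neg\chi\in\Gamma$ for some $\chi\in\Delta$, and (AS) gives $\Box_r\neg\chi\in\Gamma$, a contradiction.

For $B\psi\in\Phi$, let $\psi^*$ be the set of points of $\Omega$ from which every $S_\sigma$-path, including the path of length zero, stays in $\psi$. Add these sets to the generators of $\mathfrak B$, as in the filtration for dynamic logic [2]. Define
$$T(w)=\bigcap\{\psi^*:B\psi\in\Phi,\ w\Vdash B\psi\},\qquad N(w)=\{X:\widehat{T(w)}\subseteq X\}.$$
Then $\emptyset\ne S_B(\Gamma_w)\subseteq T(w)\subseteq\Box_\sigma T(w)$. This gives (1), (d) and (mt).

Condition (brk) holds because $N(w)$ is a filter. Condition (ba) holds because $r^\circ\cap\Box_rX\subseteq X$, and (mr) follows from (ba) and (mt).

For (as), suppose $w\Vdash r$ and $\Box_rX\in N(w)$. Lemma A.1 gives $T(w)\subseteq\Box_r\underline X$. By the displayed statement, $w\Vdash\Box_r\underline X$, so $w\in\Box_rX$. ∎

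### A.3 Completeness for Plain Formulas

We prove Theorem 3.2. Now $\theta$ is plain and the theory $L$ is $\mathsf{RBB}$ or $\mathsf{RBB}_\sigma$.

Let $\Phi_0$ contain those members of $\Phi$ in which adequacy atoms occur only as the whole argument of $B$. Every $B\psi\in\Phi$ lies in $\Phi_0$, and has $\psi\in\Phi_0$ or $\psi\in R_0$. Let $\mathfrak A\subseteq\mathfrak B$ be generated by $\Phi_0$, and call its atoms *types*. The type of a labeled world is the type containing its label. Put $\delta=|\Phi|$.

**Lemma A.2.**

1. For each $r\in R_0$ and type $t$, there is $v\in W_0$ such that $r(v)$ realizes exactly the type $t$, and $s(v)=\emptyset$ for all other $s\in R_0$.
2. No nonempty $b\in\mathfrak A$ is included in $\Diamond_{r_1}\cdots\Diamond_{r_j}\top$ with $j>\delta$.

*Proof.* Take an $L$-model with domain $W$. Add new irreflexive worlds that no old world sees. Let each new world $y$ copy the letters of an old world $y^*$, and put $y^*=y$ for old $y$. Define $N'(y)=\{X:X\cap W\in N(y^*)\}$.

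Old worlds keep their formulas, and $y$ agrees with $y^*$ on all formulas $B\psi$. Restriction to $W$ commutes with the Boolean operations and the boxes, and (as) and (ma) are vacuous at new worlds. So we again have an $L$-model.

For item 1, use Theorem 2.1 to realize $t$ at a world of a model. Add a world whose only edge is an $r$-edge to that world. The description of the new world required in item 1 is thus consistent, and it belongs to $\mathfrak B^+$.

For item 2, realize $b$ in a model. Add copies $(x,n)$ of all worlds $x$, for $0\le n\le\delta$, with an $r$-edge from $(x,n+1)$ to $(y,n)$ exactly when $y\in r(x)$. By induction on box depth, $(x,\delta)$ agrees with $x$ on $\Phi_0$. It begins no path longer than $\delta$. ∎

For nonempty $\lambda\in\mathfrak A$, take the greatest $j$ such that some nonempty $b\in\mathfrak A$ is included in some $\Diamond_{r_1}\cdots\Diamond_{r_j}\lambda$. Put $n(\lambda)=\delta+1-j$, and put $n(\emptyset)=0$. For nonempty $\lambda,\lambda'\in\mathfrak A$ we then have
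$$1\le n(\lambda)\le\delta+1,\qquad\text{and}\qquad\lambda\subseteq\Diamond_r\lambda'\ \text{ implies }\ n(\lambda')<n(\lambda).\tag{3}$$

**The worlds.** For $0\le n\le\delta+1$, extend $W_n$ to $W_{n+1}$ as follows. For each $v\in W_0$, and each family $(Y_r)_{r\in R_0}$ of subsets of $W_n$ such that $Y_r$ realizes exactly the same types as $r(v)$, add a world with label $\Gamma_v$ and successor sets $Y_r$.

Finally, add for each $v\in W_0$ two *top worlds* with label $\Gamma_v$. The $r$-successors of a top world are all worlds other than itself whose type is realized in $r(v)$, including top worlds.

Call the resulting finite set $W$. Letters are evaluated by labels. The set $W_0$ is closed under successors and contains every $r^\circ$. A world $w$ has an $r$-successor of type $t$ iff $w\Vdash\Diamond_rt$.

For $c\in\mathfrak A$ put $\|c\|=\{w\in W:w\Vdash c\}$, and for $r\in R_0$ put $\|r\|=r^\circ$.

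**The neighborhoods.** A *bracket* of $X\subseteq W$ is a pair $(\lambda,\upsilon)$ from $\mathfrak A$ with
$$\|\lambda\|\cap W_{n(\lambda)}\subseteq X\subseteq\|\upsilon\|.$$
This implies $\lambda\subseteq(X\cap W_0)^\downarrow\subseteq(X\cap W_0)^\uparrow\subseteq\upsilon$. A formula $\chi$ is *within* the bracket if $\lambda\subseteq\chi\subseteq\upsilon$.

Fix $w\in W$. Let $I_r$ consist of the sets having a bracket such that $w\Vdash O_r\chi$ for all $\chi$ within it. Define $J_0$ likewise, with $B\neg\chi$ in place of $O_r\chi$. Put
$$J=J_0\cup\{W\setminus r^\circ:r\in R_0,\ w\Vdash Br\}\cup\{\Diamond_rX:r\in R_0,\ X\in I_r\},$$
and let $N(w)$ consist of the complements of the members of $J$.

*Step 1: $I_r$ satisfies (u).* Let $X,Y\in I_r$ be disjoint, with witnessing brackets $(\lambda,\upsilon)$ and $(\lambda',\upsilon')$. Then $\lambda\cap\lambda'=\emptyset$. Every set between $X$ and $X\cup Y$ has the bracket $(\lambda,\upsilon\lor\upsilon')$.

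For $\chi$ within this bracket, put $\chi_1=\chi\land\upsilon\land\neg\lambda'$ and $\chi_2=\upsilon'\land\neg\chi_1$. These formulas are disjoint, lie within the respective brackets, and satisfy $\chi_1\subseteq\chi\subseteq\chi_1\lor\chi_2$. By (u) in models and Theorem 2.1, $O_r\chi_1\land O_r\chi_2\to O_r\chi$ is provable. So $w\Vdash O_r\chi$.

*Step 2: if $\Diamond_sE\in J$, then $E\in I_s$.* Since $o\notin\Diamond_sE$, this set is not of the form $W\setminus r^\circ$. Two cases remain.

Suppose first that $\Diamond_sE\in J_0$, with witnessing bracket $(\lambda,\upsilon)$. Let $\upsilon'$ be the union of the types realized in $E$. If $v\in W_0$ and $v\Vdash\Diamond_s\upsilon'$, then one of the two top worlds for $v$ lies in $\Diamond_sE$, so $v\Vdash\upsilon$. Hence $\Diamond_s\upsilon'\subseteq\upsilon$.

If $\lambda=\emptyset$, put $\lambda'=\emptyset$. Otherwise let $n=n(\lambda)$, and let $\lambda'$ be the union of the types $t$ with $\|t\|\cap W_{n-1}\subseteq E$. Suppose some $v\in W_0$ has $v\Vdash\lambda\land\neg\Diamond_s\lambda'$. Each type realized in $s(v)$ is then realized in $W_{n-1}\setminus E$. So $W_n$ contains a world with label $\Gamma_v$ and no $s$-successor in $E$, contrary to the choice of bracket. Hence $\lambda\subseteq\Diamond_s\lambda'$.

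By (3), $(\lambda',\upsilon')$ is a bracket of $E$. If $\chi$ is within it, then $\Diamond_s\chi$ is within $(\lambda,\upsilon)$, so $w\Vdash O_s\chi$. Thus $E\in I_s$.

Suppose next that $\Diamond_sE=\Diamond_rX$ with $X\in I_r$. By Lemma A.2(1), every world of $W_{\delta+1}$ is the only $r$-successor of some world. Also, for each type $t$ there are two top worlds that have only $r$-edges and together see exactly $\|t\|$. The same holds for $s$.

- If $r=s$, it follows that $E$ and $X$ agree on $W_{\delta+1}$ and realize the same types. So they have the same brackets.
- If $r\ne s$, it follows that $X=E=\emptyset$. The bracket of $X$ then has $\lambda=\emptyset$, so $w\Vdash O_r\bot$. By (E), $w\Vdash O_s\bot$, and the bracket $(\emptyset,\emptyset)$ witnesses $E\in I_s$.

Consequently $I_r=I_r(w)$, and Step 1 gives (brk).

*Step 3: if $Y\in J$, then $w\Vdash B\neg(Y\cap W_0)^\uparrow$; if also $o\in Y$, then $w\Vdash B\neg(Y\cap W_0)^\downarrow$.* This is immediate for $Y\in J_0$ and for $Y=W\setminus r^\circ$. If $Y=\Diamond_rX$ with $X\in I_r$, then $o\notin Y$, and Lemma A.1 gives $(Y\cap W_0)^\uparrow=\Diamond_r\overline{X\cap W_0}$. The formula $\overline{X\cap W_0}$ is within every bracket of $X$, so the claim follows.

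*Step 4: verification.* For $B\psi\in\Phi$, we have $\|\psi\|\in N(w)$ iff $w\Vdash B\psi$. Step 3 gives the forward direction. The converse follows from the definition of $J$, using the bracket $(\neg\psi,\neg\psi)$ when $\psi\in\Phi_0$. The remaining frame conditions now follow.

- *(d).* Suppose $Y$ and its complement are in $J$, with $o\in Y$. For $c=(Y\cap W_0)^\downarrow$, Step 3 gives $w\Vdash B\neg c\land Bc$, contrary to (D).
- *(ba) and (mr).* If $r^\circ\in N(w)$, then $w\Vdash Br$. So $I_r\subseteq J_0$ by (BA), and $I_r\subseteq I_\sigma$ by (MR) where applicable.
- *(as).* Let $w\in r^\circ$ and $X\in I_r$, with witnessing bracket $(\lambda,\upsilon)$. Then $w\Vdash r\land O_r\upsilon$, so $w\Vdash\Box_r\neg\upsilon$. Hence $w\notin\Diamond_rX$.
- *(ma) and (mb).* These follow from the axioms, since reflexive worlds lie in $W_0$.

By induction, truth agrees with the labels for $\Phi_0$ throughout $W$. A second induction gives agreement for $\Phi$ on $W_0$. So $\theta$ fails on a finite $L$-frame. ∎

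### A.4 The Reduction Lemma

We prove Lemma 4.3. Fix a reason $r$ and omit it as a subscript.

A *stage* is a pair $u=(i,j)$, with $i$ a vertex and $0\le j\le k$. It is *final* if $j=k$; otherwise put $u^+=(i,j+1)$. Two stages are *adjacent* if both are final and their vertices are adjacent.

Let $\beta'_u$ be the conjunction of $r$ with the result of replacing each $\Diamond\varphi$ in $\beta_u$ by $\Diamond(r\land\varphi)$, boxes being treated as defined. It expresses $\beta_u$ in the restriction of a model to $r^\circ$. With fresh letters $z_u$, define
$$
\begin{aligned}
h&=\Box\bot,\\
\tau_u&=z_u\land\neg r\land\Diamond\top\land\textstyle\bigwedge_{v\text{ adjacent to }u}\neg z_v&&(u\text{ final}),\\
\tau_u&=z_u\land\Diamond\tau_{u^+}&&(u\text{ not final}),\\
\mu_u&=\beta'_u\lor\tau_u,\quad\text{except that }\mu_{(\mathsf g,k)}=\tau_{(\mathsf g,k)}\lor h,\\
\eta_u&=(\Diamond\mu_{u^+}\lor h)\land\neg\mu_u&&(u\text{ not final}).
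\end{aligned}
$$
The required formula is
$$\theta=\Big(Br\land\bigwedge_iO\mu_{(i,0)}\land\bigwedge_{u\text{ not final}}O\eta_u\Big)\to O(\tau_{(\mathsf s,k)}\lor h).$$

**Items 1 and 2.** Suppose the antecedent holds at $w$, and write $I=I_r(w)$. Take a solution $(i_t,C_t)_{t\le n}$ in the restriction to $r^\circ$, with $\mathsf g$ only at the end. If $r^\circ$ is empty, use the walk of any solution, with empty sets. Put
$$E_t=C_t\cup[\![\tau_{(i_t,k)}]\!]\quad(t<n),\qquad E_n=[\![\tau_{(\mathsf g,k)}\lor h]\!].$$

We claim that $E_t\in I$. With $i=i_t$, define $X_k=E_t$ and $X_j=[\![\mu_{(i,j)}]\!]\cap\Diamond X_{j+1}$. Admissibility and the definition of the $\tau_u$ give $X_0=[\![\mu_{(i,0)}]\!]\in I$.

Suppose $X_j\in I$. It is disjoint from $[\![\eta_{(i,j)}]\!]\in I$, and
$$X_j\subseteq\Diamond X_{j+1}\subseteq X_j\cup[\![\eta_{(i,j)}]\!].$$
So $\Diamond X_{j+1}\in I$ by (u), and $X_{j+1}\in I$ by (s). This proves the claim.

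For $t<n$, the set $E_t$ is disjoint from $E_{t+1}\cup[\![h]\!]$. Downward induction using (u) therefore gives $E_t\cup[\![h]\!]\in I$ for all $t$. The case $t=0$ is the consequent of $\theta$.

On a frame this argument applies to any solution, which proves item 2. If the solution is definable, every set used is a truth set. Then $\theta$ holds in every $\mathsf{RBB}$-model, and Theorem 2.1 gives item 1.

**Item 3: the worlds.** Let $K$ be a reflexive model without a solution. We first build tags that make sets intersect unless their stages are adjacent.

Call a function $c$ from stages to stages *proper* if it takes different values on adjacent stages. Let $Z$ consist of the triples $(c,x,\varepsilon)$, where $c$ is proper, $x$ is a stage or a new symbol $*$, and $\varepsilon\in\{0,1\}$. Draw an edge from $(c,x,\varepsilon)$ to every $(c,x',1-\varepsilon)$. Let $Z_u$ consist of all triples $(c,c(u),\varepsilon)$, and $Z_*$ of all triples $(c,*,\varepsilon)$.

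The identity is proper, and it remains proper if it is changed to identify two nonadjacent stages. From this and the definition of the edges we obtain:

- **(Z1)** $Z_u\cap Z_v=\emptyset$ iff $u,v$ are adjacent. Also $Z_u\subseteq Z_v$ only if $u=v$, and $Z_*$ is disjoint from every $Z_u$.
- **(Z2)** Each point of $Z$ has exactly one successor in each $Z_u$ and in $Z_*$. Each point of $Z_v$ has a predecessor in each $Z_u$. If $\Diamond X\supseteq Z_u$, then $\Diamond X\supseteq Z$.

Let $W_0$ be the disjoint union of $K$, $Z$, and a world $o$ without successors. Above each $x\in W_0$, attach a chain of new irreflexive worlds $\cdots\to x''\to x'\to x$. In the *infinite version* these chains are infinite. In the *finite version* each has $k+1$ new worlds. Let $W$ be the resulting set, and $W_n$ the set of worlds at height at most $n$. All reasons receive this one relation, so $r^\circ=K$.

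Keep the valuation of $K$, and make $z_u$ true exactly on $Z_u$. Then $[\![h]\!]=\{o\}$ and $[\![\tau_u]\!]=Z_u$. Put $V_u=[\![\mu_u]\!]$ and $H_u=[\![\eta_u]\!]$. We have
$$V_u\subseteq W_0,\qquad V_u\cap Z=Z_u,\qquad H_u\supseteq(Z\setminus Z_u)\cup\{o\}.$$

**Item 3: the sets ruled out.** Define
$$\mathcal F_{(i,0)}=\{V_{(i,0)}\},\qquad\mathcal F_{u^+}=\{E\subseteq V_{u^+}:V_u\cap\Diamond E\in\mathcal F_u\}.$$
Each $\mathcal F_u$ is upward closed among the subsets of $V_u$. By (Z2) and induction, its members include $Z_u$. If $E\in\mathcal F_{(i,k)}$, then $E\cap K$ is $i$-admissible, because $K$ is closed under successors.

Call a member of a final family *good* if it begins a finite sequence of members of final families, with consecutive ones disjoint, that ends in $\mathcal F_{(\mathsf g,k)}$. By (Z1), such a sequence follows a walk in the graph. Since $K$ has no solution, no member of $\mathcal F_{(\mathsf s,k)}$ is good.

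We define one *block* of sets for each nonfinal stage, and one further block.

- For nonfinal $u=(i,j)$, the block $\mathcal D_u$ contains $X$ iff $X\cap W_{k-j}\subseteq V_u\cup H_u$, and either $X\cap V_u\in\mathcal F_u$ or $X\supseteq(Z\setminus Z_u)\cup\{o\}$.
- The block $\mathcal E$ contains $X$ iff $X\cap Z_*=\emptyset$, and $X$ includes a member $E$ of a final family such that $o\notin X$ or $E$ is good.

Let $\mathcal I$ be the union of the blocks. Membership of $X$ in $\mathcal I$ depends only on $X\cap W_k$. Every member of $\mathcal I$ includes some $Z_u$ or includes $Z_*$.

The sets $V_{(i,0)}$ and $H_u$ belong to $\mathcal I$. The set $Z_{(\mathsf s,k)}\cup\{o\}$ does not: by (Z1), it could belong only to $\mathcal E$, with a good witness in $\mathcal F_{(\mathsf s,k)}$.

*Claim 1. The family $\mathcal I$ satisfies (u) and contains no complementary pair.*

Let $X,Y\in\mathcal I$ be disjoint. A member of $\mathcal D_u$ includes $Z_u$ or $Z\setminus Z_u$, and a member of $\mathcal E$ includes $Z_u$ for a final $u$. By (Z1):

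- $Z_u$ and $Z_v$ are disjoint only if both stages are final;
- $Z_u$ and $Z\setminus Z_v$ are disjoint only if $u=v$;
- $Z\setminus Z_u$ and $Z\setminus Z_v$ are never disjoint.

So $X$ and $Y$ lie in a common block. If it is $\mathcal D_u$, every set between $X$ and $X\cup Y$ lies in $\mathcal D_u$ as well. If it is $\mathcal E$, the witnesses for $X$ and $Y$ are disjoint, so both are good if either is. This gives (u) in that case too.

Members of $\mathcal E$ omit $Z_*$, and members of $\mathcal D_u$ omit the worlds immediately above $Z_*$. Hence $X\cup Y\ne W$.

*Claim 2. If $\Diamond E\in\mathcal I$, then $E\in\mathcal I$.*

By (Z2), $\Diamond E\notin\mathcal E$. So $\Diamond E\in\mathcal D_u$ for some $u=(i,j)$. Since $o\notin\Diamond E$, we have $V_u\cap\Diamond E\in\mathcal F_u$.

If $x\in E\cap W_{k-j-1}$, the world immediately above $x$ belongs to $\Diamond E\cap W_{k-j}$ and not to $V_u$. It therefore belongs to $H_u$, which forces $x\in V_{u^+}$. Thus $E\cap W_{k-j-1}\subseteq V_{u^+}$. As $W_0$ is closed under successors, it follows that $E\cap V_{u^+}\in\mathcal F_{u^+}$.

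If $u^+$ is not final, this shows $E\in\mathcal D_{u^+}$. If it is final, then $E\cap Z_*=\emptyset$, and $o\in E$ only if $i=\mathsf g$. So $E\in\mathcal E$.

**Item 3: the neighborhoods.** At every $w\ne o$, put $N(w)=\{X:K\subseteq X\}$. Since $K\subseteq\Box X$ iff $K\subseteq X$, all eight frame conditions hold at these worlds. At $o$, conditions (as) and (ma) are vacuous, and (mr) is trivial. We specify $N(o)$ by giving $J=J(o)$:
$$
J=\begin{cases}
\{\Diamond^nX:n\ge0,\ X\in\mathcal I\cup\{W\setminus K\}\}&\text{in the infinite version},\\
\mathcal I\cup\{\Diamond X:X\in\mathcal I\}\cup\{W\setminus K\}&\text{in the finite version}.
\end{cases}
$$
Every member of $J$ meets $Z$, and by (Z2) every member outside $\mathcal I$ includes $Z$. So disjoint members of $J$ lie in $\mathcal I$. By Claim 1, $J$ satisfies (u), and (d) holds. Condition (mb) holds because $W\setminus K\in J$. Note also that $W\setminus K$ contains $o$, and so is not of the form $\Diamond E$.

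In the infinite version, the chains make $\Diamond$ injective on sets. With Claim 2, this gives $\Diamond E\in J$ iff $E\in J$. Thus $I_r(o)=J$, and (brk), (ba) and (mt) hold.

In the finite version, $\Diamond E=\Diamond X$ implies that $E$ and $X$ agree on $W_k$. With Claim 2, this gives $I_r(o)=\mathcal I\subseteq J$, and (brk) and (ba) hold. This frame is finite if $K$ is.

In both versions, $o$ accepts $r$, and $I_r(o)$ contains all the sets $V_{(i,0)}$ and $H_u$ but not $Z_{(\mathsf s,k)}\cup\{o\}$. So $\theta$ fails at $o$. ∎

### A.5 Counter Machines

We prove Lemma 4.4. A counter is stored as the position of the single gap in an alternating set of integers. For $c\in\mathbb Z$, let
$$G_c=\{n<c:n\equiv c\ (\mathrm{mod}\ 2)\}\cup\{n>c:n\not\equiv c\ (\mathrm{mod}\ 2)\}.$$
This set meets each pair $\{n-1,n\}$ with $n\ne c$, and it is disjoint from $G_{c+1}$.

**Lemma A.3.** Let $c'=c\pm1$. If $X\subseteq\mathbb Z$ is disjoint from $G_c$ and meets $\{n-1,n\}$ for all $n\not\equiv c'\pmod4$, then $G_{c'}\subseteq X$.

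*Proof.* Let $m\in G_{c'}$. It suffices to find a required pair consisting of $m$ and a member of $G_c$.

For $c'=c+1$, use $\{m,m+1\}$ if $m<c-1$, and $\{m-1,m\}$ otherwise. For $c'=c-1$, use $\{m,m+1\}$ if $m\le c$, and $\{m-1,m\}$ otherwise. In each case the other member is in $G_c$. The larger member either has the parity of $c$ or equals $c'\pm2$, so the pair is required. ∎

We present a machine as follows. For each nonhalting state $q$ and pair of signs $b\in\{0,+\}^2$, it specifies a next state and increments $\delta_1,\delta_2\in\{-1,0,1\}$. A counter with sign $0$ is never decremented. We let the machine run on all integer values by giving negative numbers the sign $0$. It remains deterministic.

**The chain problem.** Take $k=1$. Use mutually exclusive Boolean formulas to name *kinds* $(t,e,\varepsilon)$, with tape $t\in\{1,2\}$, residue $e\in\mathbb Z/4$, and $\varepsilon\in\{+,-\}$.

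A *descent* is an edge from kind $(t,e,\varepsilon)$ to kind $(t,e-1,\varepsilon)$, or from kind $(t,1,+)$ to kind $(t,0,-)$. The *height* $\pi(x)$ is the least number of descents leading from $x$ to a point with $\varepsilon=-$, or $\infty$ if there is none. A finite positive height is congruent modulo $4$ to the residue of the point.

For each $c\ge1$, the condition $\pi(x)<c$ is modally definable. Let $\gamma_{t,c}$ define the points of tape $t$ at which "$\pi(x)<c$" and "$e\equiv c\pmod 2$" have the same truth value.

Each vertex $i$ other than $\mathsf s,\mathsf g$ has residues $(e_1,e_2)$. Its formula $\beta_{i,0}$ says that, for some $t$, the point is on tape $t$, has residue different from $e_t$, and has a descent. Its formula $\beta_{i,1}$ is $\top$ unless specified below.

- There is a *main vertex* $(q,b)$ for each state and pair of signs, with residues $(1,1)$. Its formula $\beta_{i,1}$ excludes from tape $t$ the points of height $1$ if $b_t=0$, and those of height $2$ if $b_t=+$.
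- If $(q,b)$ prescribes $q'$ and $(\delta_1,\delta_2)$, join it to each $(q',b')$ by a path with three new inner vertices. On tape $t$, their residues are $1$ plus the offsets $(1,2,3)$, $(1,0,1)$, or $(-1,-2,-3)$, according as $\delta_t$ is $1$, $0$, or $-1$.
- A vertex $\mathsf s'$ has residues $(2,2)$ and $\beta_{\mathsf s',1}=\gamma_{1,2}\lor\gamma_{2,2}$. Join it to $\mathsf s$ and to the main vertex of the initial configuration.
- Join $\mathsf g$ to the main vertices of the halting state.

**If the machine halts,** follow its run through the graph, using the sets $[\![\gamma_{1,c_1}\lor\gamma_{2,c_2}]\!]$. Take $c_t=2$ at $\mathsf s'$. Take $c_t=4a_t+1$ at a main vertex with counter values $a_t$, and add the offsets at inner vertices. All these numbers are positive, and each changes by $\pm1$ at each step.

In any reflexive model, $\gamma_{t,c}$ and $\gamma_{t,c+1}$ are disjoint. A common point would have height $c$, hence residue $c$, and would then fail $\gamma_{t,c}$.

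For admissibility, let $x$ be on tape $t$, have a descent, and have residue different from $c$. Then $\pi(x)\ne c$. So some descent from $x$ reaches a point $y$ with $\pi(y)<c$ iff $\pi(x)<c$. The residues of $x$ and $y$ differ in parity, so one of these points satisfies $\gamma_{t,c}$. By reflexivity, $x$ sees it.

Finally, $\gamma_{t,1}$ contains no point of height $1$, and $\gamma_{t,4a+1}$ contains none of height $2$ when $a>0$. So we have a definable solution.

**Conversely,** consider the model consisting of two copies of $\mathbb Z$, in which $n$ sees $n$ and $n-1$. Give $n$ its residue modulo $4$, with $\varepsilon=+$ iff $n>0$. Here $\gamma_{t,c}$ defines $G_c$ on tape $t$.

Suppose this model has a solution, with $\mathsf s$ and $\mathsf g$ only at its ends. Consider the part from the last visit to $\mathsf s'$. The set at that visit is included in $G_2$ on each tape, so it is disjoint from $G_1$. By Lemma A.3, it includes $G_2$.

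Apply Lemma A.3 at each later step before $\mathsf g$. We obtain integers $c_1,c_2$ with the residues of the current vertex, such that the current set includes $G_{c_t}$ on tape $t$. Each $c_t$ changes by $\pm1$, in the direction fixed by the residues.

At a main vertex, write $c_t=4a_t+1$. The set $G_{c_t}$ contains $1$ if $a_t>0$, and contains $2$ otherwise. So the signs of that vertex are those of $(a_1,a_2)$.

Between consecutive visits to main vertices, the walk either returns to the end of the path it entered or traverses that path. The two configurations are therefore equal, or one is the successor of the other. By determinism, the machine halts from one iff it halts from the other. The first configuration is initial and the last is halting, so the machine halts. ∎

### A.6 Tilings

We prove Lemma 4.5 through an intermediate problem.

Fix a finite set of labels and bits $x_1,\dots,x_b$. A *network* is a nonempty set of labeled nodes with four unary functions $f_1,\dots,f_4$. A *clause* is a tuple $(a,t,p,S)$, with $a$ a label, $1\le t\le4$, $1\le p\le b$, and $S$ a set of literals. It requires that at every node $v$ with label $a$, some literal of $S$ be true, where $x_i$ is read at $v$ if $i\ge p$ and at $f_tv$ if $i<p$.

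Given a list of clauses, a network is *satisfiable* if bits can be assigned at its nodes so that all the clauses hold.

**Lemma A.4.** From a tiling instance one can compute a finite list of clauses with the following properties. If the instance is unsolvable, every network is satisfiable. Otherwise some finite network is unsatisfiable.

*Proof.* A label consists of a tile and two flags, *right* and *top*. Think of $f_1,\dots,f_4$ as east, north, west and south, and put
$$g_1=f_3f_1,\qquad g_2=f_4f_2,\qquad g_3=f_1f_2f_3f_4.$$
Each node receives a mark bit and three colors $\kappa_1,\kappa_2,\kappa_3$, each coded by two bits. A node $v$ is *triggered* if all of the following hold.

- $\kappa_j(v)=\kappa_j(g_jv)$ for $j=1,2,3$.
- If $v$ is not right, then $f_1v$ is marked, has the same top flag, and has a horizontally compatible tile.
- If $v$ is not top, then $f_2v$ is marked, has the same right flag, and has a vertically compatible tile.
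- If $v$ is both right and top, its tile is final.

We require that every triggered node be marked, and that no marked node carry the initial tile.

These requirements can be written as clauses. First record the label in further bits, using unit clauses. For each bit $x$ so far and each composition $g$ of at most four of the functions, introduce a bit $x^g$ intended to record $x(gv)$. Order the bits by the length of $g$. The equation $x^{gf_t}(v)=x^g(f_tv)$ is expressed by two clauses for each label, with $p$ the index of $x^{gf_t}$. The requirements then become Boolean conditions on the bits of a single node, which are clauses with $p=1$.

Suppose a rectangle can be tiled. Make it a torus using the four shifts, and flag its last column and last row. Each $g_j$ is the identity. By induction from the top right corner, every node must be marked, including the one at the origin. So this finite network is unsatisfiable.

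Now suppose the instance is unsolvable, and take any network. Choose $\kappa_j$ so that $\kappa_j(v)\ne\kappa_j(g_jv)$ whenever $v\ne g_jv$. This is possible because every finite subgraph of the graph of a function has at most as many edges as vertices. Such a subgraph has a vertex of degree at most two, so the graph is 3-colorable by induction and compactness.

Take the least marking closed under triggering. Every marked node is then fixed by $g_1,g_2,g_3$, and is triggered by nodes marked at earlier finite stages.

Let $v$ be marked and neither right nor top. Then $f_1v$ and $u=f_2f_1v$ are marked. Hence $f_4u=f_1v$ and $f_3f_4u=v$, so
$$f_2f_1v=u=g_3u=f_1f_2v.$$

For any marked $v$, let $m$ be least with $f_1^mv$ right, and $n$ least with $f_2^nv$ top. These exist because the marking is well founded. Put $F(i,j)=f_2^jf_1^iv$ for $i\le m$ and $j\le n$. Induction on $j$, using the commutation just proved, shows that:

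- every $F(i,j)$ is marked;
- $F(i+1,j)=f_1F(i,j)$ for $i<m$;
- $F(i,j)$ is right iff $i=m$, and top iff $j=n$.

So $F$ gives a compatible tiling with the final tile at the top right. Since the instance is unsolvable, $v$ does not carry the initial tile. The network is therefore satisfiable. ∎

It remains to turn a list of clauses into a chain problem. Put $\ell=4b$ and $k=\ell+2$.

**Kinds.** Use mutually exclusive Boolean formulas to name *positions* $(a,n)$, for labels $a$ and $1\le n\le\ell$, together with four *ports*, a *probe*, and a *gate*. Position $4i-1$ represents $x_i$, and position $4i$ represents $\neg x_i$. Call these the *literal positions*.

Let $\chi$ say that the current point has the successors required of its kind:

- a point of kind $(a,n)$ with $n<\ell$ has a successor of kind $(a,n+1)$;
- a point of kind $(a,\ell)$ has a successor of each port kind;
- a port has a successor in position $1$;
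- a probe has a gate as successor;
- a gate has a successor in a position congruent to $3$ modulo $4$.

**The chain problem.** Number the clauses $1,\dots,M$. The graph is the path $\mathsf s,1,1',2,2',\dots,M,M',\mathsf g$. For the clause $(a,t,p,S)$, its unprimed vertex has the following formulas.

| Formula | Points allowed |
|---|---|
| $\beta_0$ | probes and points of kind $(a,4p-3)$, provided they satisfy $\Box^{2k}\chi$ |
| $\beta_j$, $1\le j<\ell$ | all positions, port $t$, and probes |
| $\beta_\ell$ | position $4i-3$ for $x_i\in S$, position $4i$ for $\neg x_i\in S$, and gates |
| $\beta_{\ell+1}$ | positions not congruent to $1$ modulo $4$ |
| $\beta_{\ell+2}$ | literal positions |

The primed vertex has the same formulas, except that $\beta_0$ allows only probes satisfying $\Box^{2k}\chi$.

**From a finite unsatisfiable network to a model without a solution.** Replace each node $v$ by a path $(v,1)\to\dots\to(v,\ell)$ bearing its label. For each $t$, connect $(v,\ell)$ through a new port of kind $t$ to $(f_tv,1)$. For each $v$ and $i$, add a probe leading through a new gate to $(v,4i-1)$. Add all loops. This model is finite, and $\chi$ holds throughout it.

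Consider the paths allowed by the table.

- A path from a probe must wait there through time $\ell-1$. It enters the gate at time $\ell$ and $(v,4i-1)$ at time $\ell+1$. Its possible endpoints are exactly $(v,4i-1)$ and $(v,4i)$.
- A path from $(v,4p-3)$ can reach, by time $\ell$, only the positions $n\ge4p-3$ of $v$, port $t$, and the positions $n<4p-3$ of $f_tv$. At time $\ell$ it selects a literal of $S$. From position $4i-3$ it must then advance to $4i-1$, and at position $4i$ it must stay. Its possible endpoints are exactly the literals of $S$, read as the clause prescribes.

Suppose there is a solution, with $\mathsf s$ and $\mathsf g$ only at its ends. Each of its inner sets consists of literal points and meets every pair $\{(v,4i-1),(v,4i)\}$. By disjointness, consecutive inner sets are complementary among the literal points. So all the sets at unprimed vertices coincide, and they define one assignment of bits. The walk visits every vertex, so this assignment satisfies every clause. This is a contradiction.

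**From satisfiability of all networks to solutions in all models.** Take a reflexive model. For each point and each required successor, choose such a successor if one exists.

Let the nodes be the points in position $\ell$, with their labels. For a point $y$ in any position, let $\nu(y)$ be the node reached by following the choices up to position $\ell$, if this is possible. For a node $v$, follow the choices through port $t$ to a point $y$ in position $1$, and put $f_tv=\nu(y)$. If this is undefined, put $f_tv=v$.

Choose a satisfying assignment for this network, or the empty assignment if there are no nodes. Let $C$ contain the literal points $y$ for which $\nu(y)$ is defined and the literal is true at $\nu(y)$. Let $C'$ contain those for which $\nu(y)$ is defined and the literal is false there. These sets are disjoint.

From a point satisfying $\Box^{2k}\chi$, all choices needed for the next $2\ell+1$ steps exist, by reflexivity. We may therefore follow chosen edges, waiting on loops as necessary.

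- From a probe, the allowed paths reach both literals of one bit, at points with the same value of $\nu$. One lies in $C$ and the other in $C'$.
- From a point $y$ of kind $(a,4p-3)$, they reach every literal of the clause, read at $\nu(y)$ or $f_t\nu(y)$ as prescribed. The node $\nu(y)$ has label $a$, so one of these literals lies in $C$.

Thus $C$ is admissible at each unprimed vertex and $C'$ at each primed vertex. The sequence $\emptyset,C,C',\dots,C,C',\emptyset$ is a solution. With Lemma A.4, this proves Lemma 4.5. ∎
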